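# LONG-MEMORY GAUSSIAN PROCESSES BEHIND TWO-TO-ONE DECODERS: A SHARP THRESHOLD FOR LATENT TRACKING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A decoder that produces the same frame from the latent states $z$ and $-z$ leaves a sign undetermined at every time. Continuity usually carries this sign from one frame to the next, but under a finite-dimensional Markov prior the occasional failures accumulate. We ask whether long memory can repair them. For independent gamma-mixed Matérn (GAMMA) channels with tail exponents $\alpha_1,\dots,\alpha_L\in(0,1)$, we prove a sharp threshold at
$$\sum_{\ell=1}^L(1-\alpha_\ell)^2=8.$$
Below it, the sign is eventually lost at every frame rate, even without noise. Above it, one known initial state and a sufficiently high fixed frame rate suffice to track the latent trajectory with small mean-square error at all later times, for any level of Gaussian noise. The threshold does not involve smoothness, variances or time scales, and at least nine channels are needed to exceed it. Every finite Gauss–Laguerre surrogate of the prior loses the sign exponentially fast.

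## 1 INTRODUCTION

Gaussian process variational autoencoders describe a sequence by a latent Gaussian trajectory and a nonlinear decoder. Zhu et al. (2023) use independent Matérn channels for the trajectory. Anonymous (2026) replaces these by GAMMA channels, which extend the gamma-mixed Ornstein–Uhlenbeck processes of Iglói & Terdik (1999) and have polynomially decaying covariances. The resulting model, GGPVAE, is fitted through a Markov surrogate called GAMMA–GL, and it improves the reconstruction of rotating digits across long gaps.

However, information can be missing even when every frame is present. An image of a symmetric digit, for example, determines its orientation only up to a half-turn. The simplest model of such an ambiguity is a decoder that identifies $z$ with $-z$. Whenever the trajectory passes close to the origin, two continuations become plausible, and a wrong choice reverses everything that follows. Long memory couples distant frames on the two sides of the passage and may expose the mistake. The question is whether it can do so faster than new mistakes occur.

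Related questions have been studied in nonlinear filtering. With nondegenerate observations, a filter forgets its initial state if the signal does so in total variation (van Handel, 2009). A trivial tail σ-field is not enough, by a specially constructed example of van Handel (2012). Closest to our setting, Rebeschini & van Handel (2015) prove a sign-symmetric phase transition in a model with infinitely many observed coordinates, without locating the critical point. Reconstruction transitions are also known for synchronization on grids of dimension at least two (Abbe et al., 2018) and for the planar free field observed modulo a period (Garban & Sepúlveda, 2024).

In one dimension, the natural analogue is the inverse-square Ising chain, where a domain wall has logarithmic energy (Thouless, 1969; Fröhlich & Spencer, 1982). Its sharp threshold is due to Aizenman et al. (1988) and Imbrie & Newman (1988), with a short proof by Duminil-Copin et al. (2020). The signs of a Gaussian field given its absolute values do form an Ising model, as used by Lupu & Werner (2016). With several channels, however, the couplings are random, dependent and of both signs, so the ferromagnetic theory does not apply.

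In this work, we determine when GAMMA priors permit tracking for all time. Our contributions are the following:

- We compute the statistical cost of one sign change (Proposition 1).
- We prove that the sign is lost below the threshold (Theorem 1) and retained above it (Theorem 2). To our knowledge, this is the first sharp threshold of this kind for a Gaussian signal with finite-dimensional, nondegenerate observations.
- We show that no finite GAMMA–GL surrogate retains the sign (Proposition 2).

Section 2 gives the model and Section 3 the cost of a sign change. Section 4 states the threshold, and Section 5 relates it to GGPVAE. All proofs are in the appendices.

## 2 BACKGROUND

**GAMMA priors.** Let $k_p(h\mid\lambda,\sigma^2)=\sigma^2e^{-\lambda|h|}\sum_{k=0}^pa_{p,k}(\lambda|h|)^k$ be the Matérn covariance of smoothness $p+\frac12$. Mixing $\lambda$ over a Gamma law $\nu$ with shape $\alpha$ and rate $\beta$ gives
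$$R(h)=\frac{\sigma^2\beta^\alpha}{\Gamma(\alpha)}\sum_{k=0}^pa_{p,k}\Gamma(\alpha+k)\frac{|h|^k}{(\beta+|h|)^{\alpha+k}}.$$
We assume $0<\alpha<1$. The formula shows that $R(h)\asymp(1+|h|)^{-\alpha}$, that $R(0)-R(h)=O(|h|)$, and that $|R^{(j)}(h)|\le C_j|h|^{-\alpha-j}$ for $h\ne0$. It also gives
$$R(h)=h^{-\alpha}\big(c_0+c_1h^{-1}+c_2h^{-2}+O(h^{-3})\big),\qquad h\to\infty,\quad c_0>0.\tag{1}$$
The spectral density $f$ is a multiple of $\int\lambda^{2p+1}(\lambda^2+\omega^2)^{-p-1}\nu(d\lambda)$. Restricting this integral to $[|\omega|,2|\omega|]$ or to $[1,2]$ yields
$$1/f(\omega)\le C\big(|\omega|^{1-\alpha}+|\omega|^{2p+2}\big).\tag{2}$$

**Observations.** The latent process $Z_t\in\mathbb R^L$ has independent centered GAMMA channels with parameters $(p_\ell,\sigma_\ell^2,\alpha_\ell,\beta_\ell)$. We observe the frames
$$Y_t=g(Z_t)+\sigma_{\rm obs}\,\xi_t,\qquad t\in\Delta\mathbb Z,$$
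where $\sigma_{\rm obs}\ge0$ and $\xi$ is standard Gaussian white noise independent of $Z$. The decoder $g:\mathbb R^L\to\mathbb R^d$ is measurable and even. We call it *two-to-one* if it is continuous and $g(z)=g(z')$ holds only for $z'=\pm z$. An example is $g(z)=zz^\top$.

We write $Z_A$ and $Y_A$ for the values at the frame times in $A$. By symmetry $\mathbb E[Z_t\mid Y]=0$, so we reveal one latent state and define the tracking error
$$\mathcal E_\Delta(t)=\frac{\mathbb E\big|Z_t-\mathbb E[Z_t\mid Z_0,Y_{[0,t]}]\big|^2}{\mathbb E|Z_0|^2}\in[0,1],\qquad t\in\Delta\mathbb N.$$

**Gaussian decoupling.** We use Theorem 1(i) of Chen et al. (2015). If the joint covariance of centered Gaussian vectors $X_1,\dots,X_k$ is at most $q$ times its block diagonal, then for all nonnegative $\varphi_i$,
$$\mathbb E\prod_i\varphi_i(X_i)\le\prod_i\|\varphi_i(X_i)\|_q.\tag{3}$$
The hypothesis holds whenever the maximal correlations $\rho_{ij}$ satisfy $\sum_{j\ne i}\rho_{ij}\le q-1$ for every $i$.

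## 3 THE COST OF A SIGN CHANGE

Define
$$\Theta=\frac18\sum_{\ell=1}^L(1-\alpha_\ell)^2.$$
For a Gaussian sequence, $h(A)$ denotes the differential entropy of its values on $A$. We write $h(A\mid B)$ for conditional entropy and $I(A:B)$ for mutual information.

**Proposition 1** (Entropy of intervals). *Consider a stationary Gaussian sequence with $L$ independent channels. Suppose that their covariances satisfy (1) with exponents $\alpha_\ell\in(0,1)$, and that their spectral densities are bounded away from zero. There is a constant $\mathsf h$ such that, for intervals $A$ of $n\ge1$ integers,*
$$h(A)=\mathsf hn+\Theta\log n+O(1),\qquad h(A\mid A^c)=\mathsf hn-\Theta\log n+O(1).$$
*The maximal correlation between $A$ and $A^c$ is bounded away from one.*

The proposition covers sampled GAMMA processes and fractional Gaussian noise. Its exponent is the classical Fisher–Hartwig exponent (Widom, 1973). We give a proof in Appendix A because the regular factor of our spectral density has a cusp.

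Reversing the sign on a set $A$ produces a law whose Bhattacharyya coefficient with the original law is $e^{-I(A:A^c)}$ (Lemma 1). One sign change, seen with $n$ frames on each side, therefore has coefficient of order $n^{-\Theta}$. There are about $n$ places to put it, which suggests a transition at $\Theta=1$. A similar balance governs planted matching (Ding et al., 2023). This count is only a heuristic, since it ignores all other sign changes.

## 4 A SHARP THRESHOLD FOR LATENT TRACKING

**Theorem 1** (Loss of the sign). *Let $\Theta<1$. For every even decoder, every $\sigma_{\rm obs}\ge0$ and every $\Delta>0$,*
$$\mathbb E\big[Z_t\mid Z_{(-\infty,0]},\,Y_{(-\infty,\infty)}\big]\longrightarrow0\quad\text{in }L^2\text{ as }t\to\infty.$$
*In particular, $\mathcal E_\Delta(t)\to1$.*

The proof, in Appendix B, shows that a long interval with suitably chosen endpoints can be reversed without making the trajectory atypical.

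**Theorem 2** (Tracking for all time). *Let $\Theta>1$. For every two-to-one decoder and every $\sigma_{\rm obs}\ge0$,*
$$\lim_{\Delta\to0}\ \sup_{t\ge1}\ \mathcal E_\Delta(t)=0.$$

The proof, in Appendix C, is an induction on scales. The main difficulty is that the evidence against a sign error lies in long averages of $Z$. These averages are small, so even a low density of shorter sign errors could overwhelm them. We therefore carry two objects through the induction: a weight recording the evidence for each possible error, and an estimate of the block average that the observations determine up to one sign.

When $\Theta>1$ and $\Delta$ is small, Theorem 2 and reverse martingale convergence give
$$\bigcap_n\sigma\big(Y_{(-\infty,0]},Z_{(-\infty,-n]}\big)\ne\sigma\big(Y_{(-\infty,0]}\big)\quad\text{modulo null sets}.$$
Indeed, $Z_0$ has nonzero conditional mean given the left side and zero conditional mean given the right side. Yet the sampled process has a trivial remote past, since its log spectral densities are integrable. The failure to exchange intersection and supremum found by van Handel (2012) thus occurs for a Gaussian signal observed through a quadratic map in Gaussian noise.

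## 5 CONSEQUENCES FOR GGPVAE

GAMMA–GL replaces each channel by a sum of $J$ independent Matérn processes. Let $\mathcal E^{(J)}_\Delta$ be the tracking error when $Z$ has this law. Forgetting is expected here from filter stability theory, and Appendix D gives a short proof that also covers noiseless observations.

**Proposition 2** (Forgetting under the surrogate). *For every $J$ and $\Delta>0$ there are $C,c>0$ such that $\mathcal E^{(J)}_\Delta(t)\ge1-Ce^{-ct}$ for every even decoder and every noise level.*

For fixed $t$ and $\Delta$, the surrogate law of $Z_{[0,t]}$ converges as $J\to\infty$ (Anonymous, 2026, Theorem 1). The limit is a nondegenerate Gaussian vector, so the convergence holds in total variation. Truncating the estimator then gives $\limsup_J\mathcal E^{(J)}_\Delta(t)\le\mathcal E_\Delta(t)$. In the regime of Theorem 2, the limits $J\to\infty$ and $t\to\infty$ therefore do not commute.

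The threshold also constrains the latent dimension. Eight channels, the number used for the climate data in Anonymous (2026), always give $\Theta<1$. With sixteen channels, as in the rotating-digit experiment, a common exponent gives $\Theta>1$ exactly when $\alpha<1-1/\sqrt2\approx0.293$. These statements concern exact inference with an exactly even decoder, and a trained decoder need not have that symmetry.

## 6 CONCLUSION

We have shown that long memory can resolve a two-fold decoder ambiguity for all time, and that the threshold is $\sum_\ell(1-\alpha_\ell)^2=8$. The critical case remains open, as does coarse sampling above the threshold. Our proof gives neither a practical value of $\Delta$ nor an efficient tracking algorithm.

## A BASIC PROPERTIES

Write $\underline\alpha=\min_\ell\alpha_\ell$ and $\bar\alpha=\max_\ell\alpha_\ell$.

Let $U,V$ be centered jointly Gaussian families, with $U$ finite. Suppose their canonical variables $x_i,y_i$ have correlations $\rho_i<1$. Put
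$$I=I(U:V)=-\frac12\sum_i\log(1-\rho_i^2),\qquad H=H(U,V)=-\sum_i\frac{\rho_i}{1-\rho_i^2}x_iy_i.$$

**Lemma 1** (Sign changes).

*(i) The law of $(-U,V)$ has density $e^{2H}$ with respect to that of $(U,V)$.*

*(ii) $\mathbb Ee^H=e^{-I}$, and $\|e^H\|_q\le e^{-(2-q)I}$ for $1\le q\le2$.*

*(iii) The probability measure $\mathbb Q=e^{H+I}\mathbb P$ is invariant under $U\mapsto-U$. On any subfamily $V'$ of $V$, its density is at most $e^{I(U:V')}$.*

*(iv) For subfamilies $U',V'$ and $0\le\eta\le1$, we have $\mathbb E_{\mathbb Q}e^{\eta H(U',V')}\le e^{\eta^2I(U':V')}$.*

*Proof.* The pairs $(x_i,y_i)$ are independent of each other and of the remaining, mutually independent, parts of $U$ and $V$. The bivariate normal density gives (i) and
$$\mathbb Ee^{qH}=\prod_i\left(\frac{1-\rho_i^2}{1-(q-1)^2\rho_i^2}\right)^{1/2}.$$
Part (ii) follows from $1-s\rho^2\ge(1-\rho^2)^s$ for $0\le s\le1$.

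Under $\mathbb Q$, the $x_i$ and $y_i$ are independent with variances $1-\rho_i^2$. Thus $U$ and $V$ are independent, with the $\mathbb P$-laws of $U$ given $V=0$ and of $V$ given $U=0$. This gives the invariance. Conditioning $V'$ on $U=0$ multiplies the variances of its canonical variables relative to $U$ by factors $1-\tilde\rho_i^2$. The density is therefore at most $\prod(1-\tilde\rho_i^2)^{-1/2}$, which proves (iii).

For (iv), let $\rho_i'$ be the canonical correlations of $U',V'$. Under $\mathbb Q$, their two canonical vectors are independent and have covariances at most $\operatorname{diag}(1-\rho_i'^2)$. Adding independent noise to reach these covariances increases the expectation, by Jensen's inequality. The resulting value is $\prod(1-\eta^2\rho_i'^2)^{-1/2}\le e^{\eta^2I(U':V')}$. □

*Proof of Proposition 1.* It suffices to treat one channel. In this proof $f$ is its spectral density on the circle, $T_n(f)$ is the covariance matrix of an interval, and $w=|1-e^{i\omega}|$.

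For $\gamma\in\{\alpha-1,\alpha,\alpha+1\}$, the $n$th Fourier coefficient of $w^\gamma$ is a nonzero multiple of $\Gamma(n-\gamma/2)/\Gamma(n+1+\gamma/2)$. Matching three terms of (1) gives
$$f=a_0w^{\alpha-1}+a_1w^\alpha+a_2w^{\alpha+1}+f_0,\qquad a_0>0,\quad f_0\in C^2.$$
Hence $f=w^{\alpha-1}e^\phi$, where $\phi$ is continuous, $|\phi'|\le C|\omega|^{-\alpha}$ and $|\phi''|\le C|\omega|^{-1-\alpha}$.

The second differences of $\phi$ with step $s$ have $L^1$ norm $O(s^{2-\alpha})$, so $\phi$ lies in the Besov class $B^1_1$. Equivalently, $\phi_+(z)=\sum_{k\ge1}\hat\phi(k)z^k$ satisfies $\int_{|\zeta|<1}|\phi_+''|\,dA<\infty$ (Peller, 2003, Appendix 2). Comparing Taylor coefficients gives
$$\phi_+(z)=\hat\phi(1)z+\frac1\pi\int_{|\zeta|<1}\phi_+''(\zeta)\,\frac{(1-|\zeta|^2)z^2}{1-\bar\zeta z}\,dA(\zeta).\tag{4}$$

Let $\Pi_n$ be the Fourier projection onto $\mathcal P_n=\operatorname{span}(1,\dots,z^{n-1})$. Let $v_s=w^\gamma e^{s\phi}$, with $\gamma=\pm(1-\alpha)$ and $|s|\le1$. The Riesz projection is bounded on $L^2(w^\gamma)$ for $|\gamma|<1$ (Helson & Szegő, 1960). So $\Pi_n$ is bounded on $L^2(v_s)$, uniformly in $n$ and $s$. This proves the assertion about maximal correlation.

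Each rational function of $z$ under the integral in (4) is bounded by $2$ on the circle, and its commutator with $\Pi_n$ has rank at most $4$. The same holds for $z$ and for the conjugates. Therefore $[\phi,\Pi_n]$ has uniformly bounded trace norm on $L^2(v_s)$. If $P_s$ is the orthogonal projection of this space onto $\mathcal P_n$, then
$$\frac d{ds}\log\det T_n(v_s)-n\hat\phi(0)=\operatorname{tr}_{\mathcal P_n}\big((P_s-\Pi_n)\phi\big)=\operatorname{tr}_{\mathcal P_n}\big(P_s[\phi,\Pi_n]\big)=O(1).$$
We integrate in $s$ and use the classical evaluation
$$\det T_n(w^\gamma)=\prod_{k=1}^n\frac{\Gamma(k)\Gamma(k+\gamma)}{\Gamma(k+\gamma/2)^2}\asymp n^{\gamma^2/4}.$$
This gives $\log\det T_n(f^{\pm1})=\pm n\hat\phi(0)+\frac14(1-\alpha)^2\log n+O(1)$. The covariance of an interval given its complement is $T_n(1/f)^{-1}$, so both entropy formulas follow. □

**Lemma 2** (Separated times). *The following bounds hold for $r\ge\frac12$, with constants depending only on the prior.*

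*(i) If $A\subset[-r,r]$ and $B\subset\{|t|\ge\Lambda r\}$ with $\Lambda\ge2$, the canonical correlations of $Z_A$ and $Z_B$ sum to at most $C\Lambda^{-\underline\alpha/2}$.*

*(ii) If $u=\sum_{|s|\le4r}c_sZ^{(\ell)}_s$, then $|\sum c_s|\le Cr^{\alpha_\ell/2}\|u\|_2$.*

*(iii) If in addition $\sum c_s=0$, and $v=\sum_{|t-jr|\le4r}c'_tZ_t^{(\ell)}$ with $|j|\ge20$, then $|\mathbb Euv|\le C|j|^{-1-\alpha_\ell}\|u\|_2\|v\|_2$.*

*Proof.* Again take one channel. For any finite sum $u=\sum c_sZ_s$ and any smooth compactly supported $\psi$, Cauchy–Schwarz in frequency and (2) give
$$\Big|\sum_sc_s\psi\big((s-a)/r\big)\Big|\le Cr^{\alpha/2}\|\psi\|_{H^{p+1}}\|u\|_2.$$
Taking $\psi=1$ on $[-4,4]$ proves (ii).

Now let $\Psi$ be smooth and supported in a fixed square. Expand it in a Fourier series on a larger square and multiply each term by fixed cutoffs. Applying the last bound to both factors shows that, for $r,r'\ge\frac12$, the form
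$$(u,v)\mapsto\sum_{s,t}c_sc'_t\,\Psi\big(s/r,(t-a)/r'\big)$$
has trace norm at most $C(rr')^{\alpha/2}\|\Psi\|_{C^{2p+6}}$.

For (i), cut $R(t-s)$ off smoothly to $|s|\le1.1r$. Split it by a smooth partition of unity into pieces supported in $0.9r'\le|t|\le2r'$, where $r'=2^k\Lambda r$ and $k\ge0$. Each rescaled piece has $C^{2p+6}$ norm $O(r'^{-\alpha})$, so it contributes $O((r/r')^{\alpha/2})$. Summing over $k$ bounds the trace norm of the cross-covariance form, which is the sum of the canonical correlations.

For (iii), we may replace $R(t-s)$ by $R(t-s)-R(t)$. After cutoff and rescaling with $r'=r$, this kernel has norm $O(r^{-\alpha}|j|^{-1-\alpha})$. □

## B PROOF OF THEOREM 1

Rescaling time changes only the $\beta_\ell$, so take $\Delta=1$. Lemma 2(i) and the last assertion of Proposition 1 give
$$I(A:B)\le C\quad\text{if $A$ is an interval in $[x-r,x+r]$ and }B\subset\{|t-x|\ge2r\},\quad r\ge\tfrac12.\tag{5}$$

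For finite $A$, let $z^A$ be the path $z$ with its sign reversed on $A$. Let $H_A,I_A,\mathbb Q_A$ be the objects of Lemma 1 for $(Z_A,Z_{A^c})$, and put $M_A=e^{H_A+I_A}$. Composing two reversals gives $H_{A\triangle B}(z)=H_A(z)+H_B(z^A)$. Hence, for $\varphi\ge0$,
$$\mathbb E\big[e^{H_A+H_B}\varphi(Z)\big]=\mathbb E\big[(e^{H_B-H_A}\varphi)(Z^A)\big]=\mathbb E\big[e^{H_{A\triangle B}}\varphi(Z^A)\big].\tag{6}$$

Let $N$ be a power of two. Consider the $N^2$ intervals $A=[x,y)$ with integers $x\in[-4N,-3N)$ and $y\in[3N,4N)$. Let $\overline{\mathbb Q}_N$ be the average of the corresponding $\mathbb Q_A$. Fix $\eta\in(0,\frac12)$ with $(1+2\eta)\Theta<1$.

**Lemma 3.** *For all events $E$, all $u\ge0$ and all $N$,*
$$\overline{\mathbb Q}_N(E)\le Ce^{-\eta u}+Ce^{u/2}\,\mathbb P(E)^{1/2}.$$

*Proof.* We use a truncated second moment, as Berestycki (2017) does for Gaussian multiplicative chaos.

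**Truncation.** For powers of two $a,b\in[1,N]$, put
$$U_1=[x-2a,x+2a),\qquad U_2=[y-2b,y+2b),\qquad U=U_1\cup U_2.$$
Let $H_A^{a,b}$ and $I_A^{a,b}$ belong to the pair $(Z_{A\setminus U},Z_{A^c\setminus U})$. Both $A\setminus U$ and $A\cup U$ are intervals of length between $2N$ and $12N$. Also $h(U\mid U^c)\ge\sum_kh(U_k\mid U_k^c)$. The chain rule and Proposition 1 give
$$I_A^{a,b}=h(A\setminus U)-h\big(A\cup U\mid(A\cup U)^c\big)+h(U\mid U^c)\ge\Theta\log\frac{N^2}{ab}-C.\tag{7}$$
Let $G_A$ be the event that $H_A^{a,b}\le2\eta I_A^{a,b}+u$ for all $a,b$. By Lemma 1(iv) and (7),
$$\mathbb Q_A(G_A^c)\le e^{-\eta u}\sum_{a,b}e^{-\eta^2I_A^{a,b}}\le Ce^{-\eta u}.\tag{8}$$

**Two intervals.** Let $B=[x',y')$ be another of the $N^2$ intervals. Take the smallest powers of two $a,b\ge1$ with $a\ge|x-x'|$ and $b\ge|y-y'|$. Then $D=A\triangle B$ consists of two possibly empty intervals $D_1\subset U_1$ and $D_2\subset U_2$. We claim that
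$$I_A,I_B\le2\Theta\log N+C,\qquad I(D:U^c)\le C,\qquad I_D\ge2\Theta\log(ab)-C.\tag{9}$$
The first bound is Proposition 1. The second follows from (5), since $I(D:U^c)\le\sum_kI(D_k:U_k^c)$.

For the third, let $D_k^-$ and $D_k^+$ be the intervals of length $|D_k|$ on either side of a nonempty $D_k$. Proposition 1 and (5) give
$$I(D_k:D_k^-\cup D_k^+)=3h(D_k)-h(D_k^-\cup D_k\cup D_k^+)-I(D_k^-:D_k^+)\ge2\Theta\log|D_k|-C.$$
These neighboring intervals lie in $D^c$. Therefore $I_D\ge\sum_kI(D_k:D_k^-\cup D_k^+)-I(D_1:D_2)$, and (5) finishes the proof of (9).

**Second moment.** Abbreviate $H'=H_A^{a,b}$ and $I'=I_A^{a,b}$. The variable $H'$ depends only on $Z_{U^c}$ and changes sign under $z\mapsto z^A$. Moreover $\mathbf 1_{G_A}\le e^{u+2\eta I'-H'}$. By (6), Lemma 1(ii)–(iii), (7) and (9),
$$\begin{aligned}\mathbb E[M_AM_B\mathbf 1_{G_A}]&\le e^{u+2\eta I'+I_A+I_B-I_D}\,\mathbb E_{\mathbb Q_D}e^{H'}\\&\le Ce^{u+I_A+I_B-I_D-(1-2\eta)I'}\le Ce^u\Big(\frac{N^2}{ab}\Big)^{(1+2\eta)\Theta}.\end{aligned}$$
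For each $A$, at most $9ab$ intervals $B$ give the pair $(a,b)$. Thus
$$\mathbb E\Big(N^{-2}\sum_AM_A\mathbf 1_{G_A}\Big)^2\le Ce^u\sum_{a,b}\Big(\frac{ab}{N^2}\Big)^{1-(1+2\eta)\Theta}\le Ce^u.$$
Cauchy–Schwarz and (8) prove the lemma. □

*Proof of Theorem 1.* Let $\mathcal G_n$ be generated by all unordered pairs $\{Z_t,-Z_t\}$ and by the values $Z_t$ with $|t|\ge n$. Put $T_t=\mathbb E[Z_t\mid\bigcap_n\mathcal G_n]$. Each $T_t$ is an odd function of the path and is unchanged by finite reversals. The intersection is preserved by shifts, so $(T_t)$ is a stationary ergodic sequence.

Fix $m$, and let $T=(T_1,\dots,T_m)$ and $T^N=\mathbb E[T\mid Z_{[-N,N]}]$. For each of our intervals $A$, we have $T(z^A)=T(z)$ and $T^N(z^A)=-T^N(z)$ almost surely. Hence
$$2|T(z)|\le|T-T^N|(z)+|T-T^N|(z^A).$$
Choose $A$ uniformly and then $z$ from $\mathbb Q_A$. By Lemma 1(iii), both $z$ and $z^A$ have law $\overline{\mathbb Q}_N$. Martingale convergence and Lemma 3 show that the right side tends to zero in probability. So $\overline{\mathbb Q}_N(|T|\le\epsilon)\to1$ for each $\epsilon>0$.

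Lemma 3 now gives $\mathbb P(|T|\le\epsilon)\ge c$, with $c>0$ independent of $\epsilon$ and $m$. With positive probability, therefore, $T_t=0$ for all $t\ge1$. The ergodic theorem forces $T_0=0$ almost surely.

Finally, $Y$ is determined by the unordered pairs and the independent noise. By stationarity, the conditional expectation in Theorem 1 has norm at most $\|\mathbb E[Z_0\mid\mathcal G_t]\|_2$. This tends to $\|T_0\|_2=0$. □

## C PROOF OF THEOREM 2

Throughout, $\Theta>1$ and $\Delta\le1$. Constants depend only on the prior.

A *configuration* is a value of $X=(Z,\xi)$ at the frame times. We discard the null set on which some $Z_t^{(1)}$ vanishes. A function is *odd* if it changes sign under $(Z,\xi)\mapsto(-Z,\xi)$. This map preserves both the law and the observations.

### C.1 BLOCK AVERAGES

Let $r\ge1$ be a multiple of $\Delta$. *Block* $i$ is $[ir,(i+1)r)$, and *window* $i$ is the union of blocks $i-3,\dots,i+3$. For a function $e_0$ of the configuration, $e_i$ denotes its translate by $i$ blocks.

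Define $S_i\in\mathbb R^L$ by letting $S_i^{(\ell)}$ be $r^{\alpha_\ell/2}$ times the average of $Z^{(\ell)}$ over the frames of block $i$. Since $R(h)\asymp(1+|h|)^{-\alpha}$, these variables have variances bounded above and below. By (1) and Riemann summation, the covariance of each channel at lag $j$ converges as $r\to\infty$, uniformly in $\Delta$, to
$$c_0\int_0^1\!\!\int_0^1|j+x-y|^{-\alpha}\,dx\,dy.$$
The limit is fractional Gaussian noise.

Let $H^{[n]}$ and $I^{[n]}$ be the bilinear form and the information of Lemma 1 for this limit, on the index sets $A=\{-n-1,\dots,-2\}$ and $B=\{1,\dots,n\}$. With $G=\{-1,0\}$, Proposition 1 gives
$$I^{[n]}\ge h(A)+h(B)-h(A\cup G\cup B)+h(G\mid G^c)\ge\Theta\log n-C.\tag{10}$$

The next lemma is a version of the reduction principle of Taqqu (1975) that is uniform in the block length.

**Lemma 4.** *There are constants $k_0,C$ with the following property. For every odd $e_0\in L^2$ depending on window $0$, there is an odd polynomial $\Phi$ on $\mathbb R^L$, of degree at most $k_0$ and with coefficients bounded by $C\|e_0\|_2$, such that*
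$$\Big\|\sum_{i=0}^{K-1}\big(e_i-\Phi(S_i)\big)\Big\|_2\le C\sqrt K\,\|e_0\|_2\qquad\text{for all }K.$$

*Proof.* On the Gaussian space of window $0$, let $\mathsf P$ send each $Z_t^{(\ell)}$ to $r^{-\alpha_\ell/2}S_0^{(\ell)}$ and each noise variable to zero. Lemma 2(ii) bounds $\|\mathsf P\|$. The coefficients of $(1-\mathsf P)u$ sum to zero in every channel. By Lemma 2, the cross-covariance operator $\mathsf C_j$ between windows $0$ and $j$ therefore satisfies
$$\|\mathsf C_j\|\le\min\big(1,C|j|^{-\underline\alpha/2}\big),\qquad\|(1-\mathsf P)^*\mathsf C_j\|\le C(1+|j|)^{-1-\underline\alpha}.$$

Take $k_0>2/\underline\alpha$, and let $\varphi_k$, $k\ge1$, be the Wiener chaos kernels of $e_0$. Define $\Phi(S_0)$ by the kernels $\mathsf P^{\otimes k}\varphi_k$ for $k\le k_0$. It is odd, because $\mathsf P$ commutes with the sign symmetry. Its $L^2$ norm, and hence its coefficients, are at most $C\|e_0\|_2$.

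If $\psi_k$ are the kernels of $e_0-\Phi(S_0)$, the covariance of this remainder at lag $j$ is $\sum_kk!\langle\psi_k,\mathsf C_j^{\otimes k}\psi_k\rangle$. The terms with $k>k_0$ total at most $\|\mathsf C_j\|^{k_0}\|e_0\|_2^2$. For $k\le k_0$, the operator $1-\mathsf P^{\otimes k}$ telescopes into $k$ tensor products, each with a factor $1-\mathsf P$. These terms total at most $C(1+|j|)^{-1-\underline\alpha}\|e_0\|_2^2$. Both bounds are summable in $j$. □

### C.2 THE INITIAL SCALE

An *$(r,\varepsilon)$-scheme* consists of an odd function $o_0$ with values $\pm1$, a weight $W_0\ge0$, and an $\mathbb R^L$-valued function $\widehat S_0$ of the observations. The functions $o_0,o_1,W_0,\widehat S_0$ must depend only on window $0$. For two configurations $x,x'$, put $\tau_i=o_i(x)o_i(x')$, and call $i$ a *break* if $\tau_i\ne\tau_{i+1}$. We require:

**(S1)** $\mathbb EW_0\le\varepsilon$. If $x,x'$ have the same observations in window $0$ and $0$ is a break, then $W_0(x)W_0(x')\ge1$.

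**(S2)** The function $F_0=o_0\widehat S_0$ satisfies $\|F_0-S_0\|_2\le\varepsilon^{1/4}$.

If $x,x'$ have the same observations in window $i$, then
$$F_i(x')=\tau_iF_i(x).\tag{11}$$
Suppose $X,X'$ both have the law of the model and share their observations in window $i$. Since $ww'\ge1$ implies $(w+w')/2\ge1$, (S1) gives
$$\mathbb P(i\text{ is a break})\le\varepsilon.\tag{12}$$

**Lemma 5.** *On any interval of length between $1$ and $20$, the observations in that interval give an estimator $\widehat Z$ such that $\min_\pm\max_s|\widehat Z_s\pm Z_s|\to0$ in probability as $\Delta\to0$, uniformly over such intervals. For every $\varepsilon>0$ and all small $\Delta$, there is an $(r_0,\varepsilon)$-scheme with $r_0=\Delta\lceil1/\Delta\rceil\le2$.*

*Proof.* The paths of $Z$ are locally Hölder of order $0.4$, and $\Theta>1$ forces $L\ge9$. A zero of the path would put some point of a grid of mesh $h$ within $O(h^{0.4})$ of the origin. On the event that the Hölder constant is at most a given value, this has probability $O(h^{0.4L-1})$. Thus the path almost surely avoids the origin.

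Average the available frames within distance $\sqrt\Delta$ of $s$. These averages converge to $g(Z_s)$ in probability, uniformly in $s$. Choose $\widehat Z_s$ in a closed ball to minimize the distance from $g(\widehat Z_s)$ to the average. The decoder is a homeomorphism on compact subsets of $\mathbb R^L/\{\pm1\}$. So, if the ball grows slowly enough, $\max_s\min_\pm|\widehat Z_s\pm Z_s|\to0$ in probability. Choose the signs so that consecutive estimates have nonnegative inner product. Since the path avoids the origin, this proves the first assertion.

Apply it on $[0,r_0]$ and set $o_0=\operatorname{sgn}Z_0^{(1)}$. The event $E=\{o_0o_1\ne\operatorname{sgn}(\widehat Z_0^{(1)}\widehat Z_{r_0}^{(1)})\}$ has probability tending to zero. At a break, one of the two configurations lies in $E$. Hence $W_0=\varepsilon/2+(2/\varepsilon)\mathbf 1_E$ satisfies (S1) for small $\Delta$. The variable $o_0S_0$ is approximated in probability by functions of $Y_{[0,r_0]}$ and has bounded fourth moment. Therefore $\widehat S_0=\mathbb E[o_0S_0\mid Y_{[0,r_0]}]$ satisfies (S2) for small $\Delta$. □

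### C.3 PASSING TO THE NEXT SCALE

We follow Duminil-Copin et al. (2020) in bridging an isolated defect and paying the squared probability for two separated defects. Blocks of length $Kr$ are called *large*, and their objects carry a superscript $+$.

**Lemma 6.** *There are $\kappa,\varepsilon_*>0$ such that the following holds. Given an $(r,\varepsilon)$-scheme with $\varepsilon\le\varepsilon_*$, let $K$ be an odd integer in $[\varepsilon^{-1/20},2\varepsilon^{-1/20}]$. Then there is a $(Kr,\varepsilon^{1+\kappa})$-scheme with*
$$o_0^+=\operatorname{sgn}\sum_{i=0}^{K-1}v_io_i,\tag{13}$$
*where the signs $v_i$ are functions of the observations in the large blocks $-1,\dots,2$.*

*Proof.* **Constants.** Fix $\Theta'\in(1,\Theta)$ and put $\kappa=\min(\Theta'-1,1-\bar\alpha)/200$. Choose $q\in(1,2)$ with
$$(2-q)\Theta>\Theta',\qquad\zeta:=2-2/q\le\min\big((\Theta'-1)/40,\ 1/10\big).$$
By Lemma 2(i), choose $m$ so that windows whose indices differ by at least $m$ have maximal correlation at most $(q-1)/30$. With $C$ from that lemma, choose an integer $\Lambda\ge2$ such that $2C\sum_{k\ge1}\Lambda^{-k\underline\alpha/2}\le q-1$. By (10), choose $n$ such that $b=\Lambda(n+1)$ satisfies
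$$2e^{-(2-q)I^{[n]}}\le b^{-\Theta'}.$$
From now on $\varepsilon$ is sufficiently small in terms of these constants. Put $\mu=\log(1/\varepsilon)$ and $M=\lceil\mu^8\rceil$.

Clip $W_0$ to $[\varepsilon,1/\varepsilon]$. Clipping is monotone and commutes with inversion, so the product inequality in (S1) survives. Clip each coordinate of $\widehat S_0$ to $[-\mu,\mu]$. We then have
$$\mathbb EW_0\le2\varepsilon,\qquad\|W_0\|_q\le2\varepsilon^{1-\zeta},\qquad\|F_0-S_0\|_2\le2\varepsilon^{1/4}.$$

**Step 1: a test across a break.** Put $u_s=Mb^s$, and let $s_*$ be maximal with $u_{s_*}\le K/4$. For $0\le s<s_*$ and $j\in\{-n-1,\dots,-2\}\cup\{1,\dots,n\}$, form
$$u_s^{-1+\alpha_\ell/2}\sum_{ju_s\le i<(j+1)u_s}S_i^{(\ell)},\qquad\ell=1,\dots,L.\tag{14}$$
These are the normalized block averages at length $u_sr$. Let $B_s$ be $H^{[n]}$ evaluated at them, and put $B=\sum_sB_s$.

The covariance of the variables (14) approaches that of the limit in Section C.1 as $\varepsilon\to0$, uniformly in $s,r,\Delta$. A finite exponential moment of a Gaussian quadratic form is locally continuous in the covariance. Lemma 1(ii) thus gives $\|e^{B_s}\|_q\le b^{-\Theta'}$.

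The variable $B_s$ uses times with $u_sr\le|t|\le(n+1)u_sr$, while $W_0$ uses $|t|\le4r$. Since $M\ge4\Lambda$, our choice of $\Lambda$ allows us to apply (3):
$$\mathbb E[W_0e^B]\le2\varepsilon^{1-\zeta}b^{-s_*\Theta'}\le C\varepsilon^{1-\zeta}(M/K)^{\Theta'}.$$

Let $\widetilde B$ be obtained from $B$ by replacing every $S_i$ with $F_i$. We claim that $\mathbb P(|\widetilde B-B|>1)\le C\varepsilon^4$. Call $i\in[-K,K]$ *exceptional* if $|F_i-S_i|>1/K$. This has probability at most $16\varepsilon^{2/5}$. By (3), the probability of finding $30$ exceptional indices that are pairwise at least $m$ apart is at most
$$(3K)^{30}(16\varepsilon^{2/5})^{15}\le C\varepsilon^{9/2}.$$
Otherwise there are at most $60m$ exceptional indices. Outside a further event of probability $C\varepsilon^4$, all $S_i$ with $|i|\le K$ and all variables (14) are bounded by $\mu$. The replacement then changes each variable (14) by at most $C\mu M^{-1/2}\le C\mu^{-3}$. As $s_*\le\mu$, we get $|\widetilde B-B|\le C/\mu\le1$, which proves the claim.

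Let $H_0$ be $\widetilde B$ clipped to $[-\mu,\mu]$. Then $e^{H_0}\le e^{B+1}+\varepsilon+\varepsilon^{-1}\mathbf 1\{|\widetilde B-B|>1\}$, so
$$\mathbb E[W_0e^{H_0}]\le C\varepsilon^{1-\zeta}(M/K)^{\Theta'}+C\varepsilon^2.\tag{15}$$
The test $H_0$ uses only the $F_i$ with $M\le|i|\le K/4$. It changes sign if these are reversed on exactly one side of $0$.

**Step 2: excluding a lasting reversal.** Put $\mathcal I=[-K/2,5K/2]\cap\mathbb Z$ and
$$V=\sum_{i=0}^{2K-1}W_ie^{H_i}+\sum_{i,j\in\mathcal I,\ j-i\ge m}W_iW_j.$$
This depends only on the large blocks $-1,\dots,2$. Denote the observations there by $\mathcal Y$. By (15) and (3),
$$\mathbb EV\le CM^{\Theta'}K^{1-\Theta'}\varepsilon^{1-\zeta}+CK^2\varepsilon^{2-2\zeta}\le\varepsilon^{1+3\kappa}.\tag{16}$$

Suppose $x,x'$ have the same $\mathcal Y$ and $V(x)V(x')<1$. We show that
$$\tau_0,\dots,\tau_{2K-1}\ \text{are equal, with at most $m$ exceptions.}\tag{17}$$
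The product $V(x)V(x')$ dominates the product of any two corresponding terms. By (S1) and the second sum, any two breaks in $\mathcal I$ are less than $m$ apart. If no break lies in $[0,2K)$, we are done. Otherwise take such a break $i$. Within $\mathcal I$, the sequence $\tau$ is constant on each side of the cluster of breaks. If the two values differed, (11) would give $H_i(x')=-H_i(x)$. The term $W_ie^{H_i}$ would then force $V(x)V(x')\ge1$. So the two values agree, which proves (17).

**Step 3: agreement of large block averages.** Let $X,X'$ be conditionally independent copies given $\mathcal Y$, and let primes denote evaluation at $X'$. In this step and the next, sums run over $0\le i<K$. Put $\bar\tau=\operatorname{sgn}\sum\tau_i$. We claim that
$$\mathbb E\big|S_0^+(X')-\bar\tau S_0^+(X)\big|^2\le\varepsilon^{1/2+3\kappa}.\tag{18}$$

Apply Lemma 4 to each coordinate of $e_0=F_0-S_0$, and write $F_i=S_i+\Phi(S_i)+\varrho_i$. Let $\Omega$ be the event that no $i\in[0,K)$ is a break and that $|S_i|,|S_i'|\le\mu$ for these $i$. By (12) and Gaussian tails, $\mathbb P(\Omega^c)\le2K\varepsilon$.

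On $\Omega$ we have $F_i'=\bar\tau F_i$. Hence $|S_i'-\bar\tau S_i|\le|e_i|+|e_i'|$ and, because $\Phi$ is odd,
$$\sum(S_i'-\bar\tau S_i)=-\sum\big(\Phi(S_i')-\Phi(\bar\tau S_i)\big)-\sum\varrho_i'+\bar\tau\sum\varrho_i.$$
On the ball of radius $\mu$, the Lipschitz constant of $\Phi$ is at most $C\mu^{k_0}\varepsilon^{1/4}$. The right side, restricted to $\Omega$, therefore has $L^2$ norm at most
$$CK\mu^{k_0}\varepsilon^{1/2}+C\sqrt K\varepsilon^{1/4}\le C\sqrt K\varepsilon^{1/4}.$$
Channel $\ell$ of $S_0^+$ is $K^{-1+\alpha_\ell/2}\sum S_i^{(\ell)}$. So $\Omega$ contributes at most $CK^{\bar\alpha-1}\varepsilon^{1/2}\le C\varepsilon^{1/2+10\kappa}$ to (18). By Hölder's inequality, $\Omega^c$ contributes at most $C(K\varepsilon)^{3/4}\le C\varepsilon^{0.7}$. This proves (18).

**Step 4: the new scheme.** For $v\in\{\pm1\}^K$, let $\Sigma^v=\sum v_io_i$. Choose $v$, as a function of $\mathcal Y$, to minimize
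$$\varepsilon^{-1}\,\mathbb P\big(|\Sigma^v|\le K/2\mid\mathcal Y\big)+\varepsilon^{-1/2}\operatorname{tr}\operatorname{Cov}\big(\operatorname{sgn}(\Sigma^v)S_0^+\mid\mathcal Y\big).$$
Compare this choice with the random choice $v_i=o_i(X')$, for which $\Sigma^v=\sum\tau_i$. By (16) and (17), its first term has mean at most $\varepsilon^{-1}\mathbb P(V(X)V(X')\ge1)\le\varepsilon^{3\kappa}$. Its second term has mean at most $\varepsilon^{3\kappa}$ by (18), since a variance is at most the mean squared distance to any fixed point. The minimum therefore has mean at most $2\varepsilon^{3\kappa}$.

For the minimizing $v$, define $o_0^+$ by (13), and put $\widehat S_0^+=\mathbb E[o_0^+S_0^+\mid\mathcal Y]$. Let $E_0=\{|\Sigma^v|\le K/2\}$, let $E_1$ be its translate by one large block, and set
$$W_0^+=V+\mathbf 1_{E_0}+\mathbf 1_{E_1}.$$
All required functions depend only on the large blocks $-1,\dots,3$, and $o_0^+$ is odd. Furthermore,
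$$\mathbb EW_0^+\le5\varepsilon^{1+3\kappa}\le\varepsilon^{1+\kappa},\qquad\|F_0^+-S_0^+\|_2^2\le2\varepsilon^{1/2+3\kappa}\le\varepsilon^{(1+\kappa)/2}.$$

It remains to check the product inequality. Let $x,x'$ have the same observations in the large window $0$, with $\tau_0^+\ne\tau_1^+$. We may assume $V(x)V(x')<1$. Let $\tau$ be the common value in (17). In one of the two large blocks, say $k\in\{0,1\}$, we have $\tau_k^+\ne\tau$. In that block, $\Sigma^v(x')$ and $\tau\Sigma^v(x)$ have opposite signs and differ by at most $2m\le K/2$. Both configurations thus lie in $E_k$, and $W_0^+(x)W_0^+(x')\ge1$. □

### C.4 COMPLETION OF THE PROOF

Fix $\varepsilon_0\le\varepsilon_*$. For small $\Delta$, Lemmas 5 and 6 give $(r_k,\varepsilon_k)$-schemes for all $k\ge0$, with $r_{k+1}=K_kr_k$ and $\varepsilon_{k+1}=\varepsilon_k^{1+\kappa}$.

Let $X'$ be a conditionally independent copy of $X$ given $Y_{[0,t]}$. Consider the randomized estimator
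$$\widetilde Z_t=\operatorname{sgn}\big(Z_0^{(1)}Z_0'^{(1)}\big)\,Z_t',$$
which uses only $Z_0$ and $Y_{[0,t]}$. For $1\le t\le20$, Lemma 5 shows that $\widetilde Z_t-Z_t\to0$ in probability, uniformly in $t$.

For $t>20$, call a block *admissible* if its window lies in $[0,t]$. At each level $k$, consider the first $7K_k$ and the last $7K_k$ admissible indices. By (12), the probability that any of these is a break is at most
$$14\sum_kK_k\varepsilon_k\le28\sum_k\varepsilon_k^{19/20}=:\pi(\varepsilon_0).$$

Suppose that none is a break. The sub-blocks of the first admissible block at level $k+1$ are among the first $7K_k$ admissible blocks at level $k$. By (13), the value of $\tau$ on the first admissible block is thus the same at every level. The same holds for the last admissible block. The highest level that has an admissible block has fewer than $7K_k$ of them, so the two values agree.

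At level zero, these two blocks begin in $[0,10]$ and $[t-10,t]$. By Lemma 5, on each of these intervals $Z'$ is uniformly close to $Z$ or to $-Z$, with probability $1-o(1)$. The law of $Z_0^{(1)}$ has no atom at zero. So, with probability $1-o(1)$, each of these two signs equals the corresponding $\tau$, and the first also equals $\operatorname{sgn}(Z_0^{(1)}Z_0'^{(1)})$.

Hence $\widetilde Z_t=Z_t+o(1)$ outside an event of probability $\pi(\varepsilon_0)+o(1)$, uniformly in $t$. Fourth moments are bounded, so
$$\limsup_{\Delta\to0}\ \sup_{t\ge1}\mathcal E_\Delta(t)\le C\sqrt{\pi(\varepsilon_0)}.$$
Letting $\varepsilon_0\to0$ proves Theorem 2. □

## D PROOF OF PROPOSITION 2

The stacked surrogate state is a stable stationary chain $\mathbf s_{i+1}=\mathbf A\mathbf s_i+\mathbf q_i$, and $Z_{i\Delta}$ is linear in $\mathbf s_i$. The innovation covariance $\mathbf Q$ is positive definite, because every Matérn block is controllable.

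Let $t=N\Delta$. Reveal the noise, the state $\mathbf s_0$, and the pairs $\{\pm\mathbf s_i\}$ for $i\le N$. These determine $Z_0$ and $Y_{[0,t]}$. Choose representatives and write $\mathbf s_i=\epsilon_i\bar{\mathbf s}_i$. The transition density shows that the products $\epsilon_i\epsilon_{i+1}$ are conditionally independent, with means $\tanh(\bar{\mathbf s}_{i+1}^\top\mathbf Q^{-1}\mathbf A\bar{\mathbf s}_i)$. With $\chi_i=\tanh^2(\mathbf s_{i+1}^\top\mathbf Q^{-1}\mathbf A\mathbf s_i)$, we obtain
$$1-\mathcal E_\Delta^{(J)}(t)\le C\,\mathbb E\Big[|Z_t|^2\prod_{i<N}\chi_i\Big]\le C\Big(\mathbb E\prod_{i<N}\chi_i^2\Big)^{1/2}.$$
The vectors $(\mathbf s_i,\mathbf s_{i+1})$ have exponentially decaying maximal correlations. Hence (3) applies with a finite $q$ independent of $N$. The right side is at most $C\|\chi_0^2\|_q^{N/2}$, and $\|\chi_0^2\|_q<1$. □
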